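# On the Matching Condition in Zero-Delay Source-Channel Coding: Necessary but Not Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-delay transmission of a scalar source over an additive noise channel, with an average power constraint and mean square error distortion. The source and noise are independent and have densities, zero means and finite variances. The main theorem of Akyol, Viswanatha, Rose and Ramstad (arXiv:1302.3660, Theorem 5) states that linear mappings are optimal if and only if the characteristic function of the scaled source is a specified power of that of the noise. This theorem cannot be proved as stated, because the "if" direction is false: we give counterexamples at every channel signal-to-noise ratio (CSNR). We prove the "only if" direction in full. The proof takes a few lines when the noise characteristic function has no real zeros, as the original argument tacitly assumes, and a tail estimate removes that assumption. We then show that if the CSNR is irrational, or if the source or the noise is infinitely divisible, linear mappings are optimal exactly when both are Gaussian. Some such restriction is needed, since linear mappings are also optimal for a uniform source and uniform noise at unit CSNR.

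**Index Terms.** Joint source-channel coding, analog mappings, linear estimation, characteristic functions.

## I. Introduction

A Gaussian source can be sent optimally over a Gaussian channel by scaling it at the transmitter and again at the receiver [1]. Akyol, Viswanatha, Rose and Ramstad [2] asked for which other sources and channels such a scheme is the best one at zero delay. Their answer [2, Theorem 5] is that this happens if and only if

$$F_X(\alpha\omega)=F_Z^{\gamma}(\omega),\qquad \alpha=\sqrt{P_T/\sigma_X^2},\quad \gamma=P_T/\sigma_Z^2. \tag{1}$$

Here $F_X$ and $F_Z$ are the characteristic functions of the source and the noise, $P_T$ is the power limit, and $\gamma$ is the CSNR.

The *matching condition* (1) comes from estimation theory, where it describes when a conditional mean is linear; see [3], and [4] for the classical theory of linear regression. To pass from estimation to coding, [2] uses variational optimality conditions, a power series argument, and a convexity claim based on the Wasserstein metric. The resulting theorem has been quoted in work on jamming [5], remote estimation [6] and decentralized control [7]. We know of no earlier correction. For the related problem of Witsenhausen with Gaussian data, Lu and Li [8] recently determined when linear control is optimal. Their necessity proof moves a tail of the source to a single point, and our Lemma 2 uses a perturbation of the same kind.

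In this paper, we show that only one direction of the theorem is true. We therefore do not prove the stated equivalence. Instead we disprove sufficiency, prove necessity, and give a correct characterization in the cases listed in the abstract.

When $F_Z$ has no real zeros, our proof of necessity consists of one triangle inequality and one Fourier identity. The identity is classical and also appears in [2], [3]. The simplification is that none of the other tools of [2] is needed. When $F_Z$ has real zeros, the argument of [2] has a gap, and closing it takes a longer, though elementary, argument. No result of [2] is used.

Section II sets up the problem. Section III gives the short proof of necessity, and Section IV gives the counterexamples. Section V treats general $F_Z$. Section VI derives consequences, and Section VII describes what remains open.

## II. Problem Formulation

### A. Preliminaries and Problem Definition

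The source $X$ and the noise $Z$ are independent real random variables with densities, zero means and finite variances $\sigma_X^2,\sigma_Z^2$. An encoder $g$ and a decoder $h$ are Borel functions on $\mathbb R$. The pair is *feasible* if $\mathbb E\{g(X)^2\}\le P_T$, where $P_T>0$. Its distortion is

$$D(g,h)=\mathbb E\{(X-h(g(X)+Z))^2\}.$$

We say that *linear mappings are optimal* if some feasible pair of linear functions minimizes $D$ over all feasible pairs. A feasible pair is *person-by-person optimal* if no feasible change of only one of its two mappings lowers $D$.

We write $j=\sqrt{-1}$, and $\mathbb E\{U;A\}$ for the expectation of $U$ restricted to an event $A$. Let $I$ be the largest open interval around $0$ on which $F_Z\ne0$. On $I$, powers of $F_Z$ are defined through the continuous logarithm that vanishes at $0$.

### B. Normalization

Replacing $X$ by $\alpha X$ multiplies all achievable distortions by $\alpha^2$ and preserves linearity. Unless stated otherwise, we therefore assume $\sigma_X^2=P_T$, so that $\alpha=1$. Put

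$$Y=X+Z,\qquad k=\frac{\gamma}{1+\gamma},\qquad D_L=\frac{\sigma_X^2}{1+\gamma}.$$

The *linear pair* $g(x)=x$, $h(y)=ky$ is feasible and has distortion $D_L$.

## III. A Short Derivation of the Matching Condition

In this section, we identify the property that matching expresses. We begin by disposing of the encoder.

**Lemma 1.** *Every feasible pair with a linear decoder has distortion at least $D_L$. Hence linear mappings are optimal if and only if the linear pair is optimal.*

*Proof.* Let $h(y)=cy$ and $s=\mathbb E\{g(X)^2\}^{1/2}$. The triangle inequality in $L^2$, followed by minimization over $|c|$, gives

$$D(g,h)=\mathbb E\{(X-cg(X))^2\}+c^2\sigma_Z^2\ge(\sigma_X-|c|s)^2+c^2\sigma_Z^2\ge\frac{\sigma_X^2\sigma_Z^2}{s^2+\sigma_Z^2}\ge D_L.\qquad\blacksquare$$

**Theorem 1.** *The linear pair is person-by-person optimal if and only if*

$$F_X'F_Z=\gamma F_XF_Z'\quad\text{on }\mathbb R. \tag{2}$$

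*Equation (2) implies (1) on $I$, and is equivalent to (1) when $F_Z$ has no real zeros. In particular, if linear mappings are optimal, then (1) holds on $I$.*

*Proof.* By Lemma 1, the encoder alone cannot be improved. The decoder alone cannot be improved exactly when

$$\mathbb E\{X\mid Y\}=kY. \tag{3}$$

Since $(1+\gamma)(X-kY)=X-\gamma Z$, uniqueness of Fourier transforms makes (3) equivalent to the vanishing, for all $\omega$, of

$$j\,\mathbb E\{(X-\gamma Z)e^{j\omega Y}\}=F_X'(\omega)F_Z(\omega)-\gamma F_X(\omega)F_Z'(\omega).$$

On $I$, the right side equals $F_Z^{\gamma+1}\,(F_XF_Z^{-\gamma})'$, and $F_XF_Z^{-\gamma}$ equals $1$ at the origin. $\blacksquare$

**Remark 1.** The proof in [2] passes from (2) to (1) by dividing by the characteristic functions. This can fail beyond a zero, because distinct characteristic functions may agree on an interval, a classical fact [9]. Take the densities $f_X(x)\propto(\sin x/x)^4$ and $f_Z(x)=f_X(x)(1+\cos 9x)$. Then $F_X$ vanishes outside $[-4,4]$, and $F_Z=F_X$ on $(-5,5)$. The variances therefore agree, and (2) holds with $\gamma=1$. Yet $F_X(9)=0$ and $F_Z(9)=1/2$. Necessity on the whole line thus needs more than person-by-person optimality, and we return to it in Section V.

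## IV. Matching Is Not Sufficient

We now change both mappings at once. In the first example, it is enough to reverse the sign of the encoder and use the best decoder. The second shows that restricting attention to symmetric distributions and nondecreasing mappings does not restore sufficiency.

**Theorem 2.** *In each of the following cases, with $P_T=\sigma_X^2$, condition (1) holds on $\mathbb R$ but linear mappings are not optimal.*

1. *$\gamma>0$ is arbitrary, $X+\gamma$ is gamma distributed with shape $\gamma$ and unit scale, and $Z+1$ is exponential with unit mean. For $\gamma=1$, distortion $D_L/2$ is achievable.*
2. *$X$ and $Z$ are uniform on $\{x:30<|x|<32\}$. Here a pair of nondecreasing mappings outperforms every linear pair.*

*Proof.* 1) The function $F_Z(\omega)=e^{-j\omega}/(1-j\omega)$ has no zeros, and $F_X=F_Z^\gamma$. If linear mappings were optimal for the source $X$, they would also be optimal for the source $-X$ over the same channel. Theorem 1 would then give $F_{-X}=F_Z^\gamma=F_X$. But $X$ is not symmetric.

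For $\gamma=1$, write $X=E_1-1$ and $Z=E_2-1$, and take

$$g(x)=-x,\qquad h(y)=\max(-y,0)-\tfrac12.$$

The channel output is $E_2-E_1$, so the reconstruction error is $\min(E_1,E_2)-\frac12$. The minimum is exponential with mean $\frac12$. Hence $D(g,h)=\frac14$, whereas $D_L=\frac12$.

2) Here $\gamma=1$, $F_X=F_Z$, $P_T=961\frac13$ and $D_L=480\frac23$. Take

$$g(x)=\begin{cases}40,&x>30.5,\\-24,&x\le30.5,\end{cases}\qquad h(y)=\begin{cases}30,&y>8,\\-18,&y\le8.\end{cases}$$

Since $\mathbb P(X>30.5)=3/8$, the power is $960<P_T$. Since $|Z|<32$, the channel output exceeds $8$ exactly when $X>30.5$. The reconstruction $\hat X$ therefore satisfies $\mathbb E\{\hat X^2\}=540$ and $\mathbb E\{X\hat X\}=48\cdot\frac38\cdot31.25=562.5$. Thus

$$D(g,h)=961\tfrac13-1125+540=376\tfrac13<D_L.\qquad\blacksquare$$

**Remark 2.** Sufficiency is deduced in [2] from the convexity claimed in its Theorem 2 and Corollary 1. That argument takes an infimum over decoders, and an infimum of convex functionals need not be convex. The examples above also contradict the sufficiency assertions in Theorems 3 and 6 of [2].

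## V. Necessity for General Noise

In this section, we show that optimality forces $F_X$ and $F_Z$ to be entire, which excludes the behavior in Remark 1. The idea is that large channel outputs must be about as likely as slightly smaller source values. Otherwise, those outputs could be reserved for those source values.

**Lemma 2.** *If linear mappings are optimal, there are constants $\rho>1$ and $C>0$ such that every nondecreasing $w:[0,\infty)\to[0,\infty)$ satisfies*

$$\mathbb E\{|X|\,w(\rho|X|)\}\le C\,w(C)+C\,\mathbb E\{w(|Y|)\}. \tag{4}$$

*Proof.* Put $c=(1-k)/2$ and $\delta=c^2/32$, and choose $b>0$ with $\mathbb P(|Z|>b)\le\delta$. For large $u$, let

$$A=[(1-\delta)u,u],\quad B=[u-b,u+b],\quad p=\mathbb P(X\in A),\quad q=\mathbb P(Y\in B).$$

As $X$ has a density, we can choose $A_1\subset A$ with $\mathbb P(X\in A_1)=(1-\delta)^2p$. Define

$$g(x)=\begin{cases}u,&x\in A_1,\\0,&x\in A\setminus A_1,\\x,&x\notin A,\end{cases}\qquad h(y)=\begin{cases}u,&y\in B,\\ky,&y\notin B.\end{cases}$$

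This pair is feasible, because $u^2(1-\delta)^2p\le\mathbb E\{X^2;X\in A\}$. Its distortion is $T_1-T_2+T_3$, with the three terms defined and bounded below. Each bound holds for all sufficiently large $u$.

First, (3) gives

$$T_1=\mathbb E\{(X-h(Y))^2\}=D_L+\mathbb E\{(u-kY)^2;Y\in B\}\le D_L+u^2q.$$

Second, the event $\{X\in A,\ |Z|\le b,\ Y\notin B\}$ has probability at least $p/2-q$. On it, $X-h(Y)=(1-k)X-kZ\ge cu$. Hence

$$T_2=\mathbb E\{(X-h(Y))^2;X\in A\}\ge c^2u^2(p/2-q)\ge u^2(16\delta p-q).$$

Third, on $\{X\in A_1,\ |Z|\le b\}$ the new pair has absolute error at most $\delta u$. The rest of $\{X\in A\}$ has probability at most $3\delta p$. There the reconstruction is $u$, $k(u+Z)$ or $kZ$, so the absolute error is at most $u+|Z|$. Hence

$$T_3=\mathbb E\{(X-h(g(X)+Z))^2;X\in A\}\le(\delta^2u^2+6\delta u^2+2\sigma_Z^2)\,p\le8\delta u^2p.$$

Optimality now gives $0\le D(g,h)-D_L\le u^2(2q-8\delta p)$, that is, $4\delta p\le q$. The same argument applies to $(-X,-Z)$. Adding the two bounds, we find $u_0\ge4b/\delta$ such that

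$$4\delta\,\mathbb P\big((1-\delta)u\le|X|\le u\big)\le\mathbb P\big(u-b\le|Y|\le u+b\big)\qquad(u\ge u_0).$$

Multiply by $w(u-b)$ and integrate over $u\ge u_0$. The right side becomes at most $2b\,\mathbb E\{w(|Y|)\}$. On the left, keep only $|X|\ge u_0$ and $(1+\delta/2)|X|\le u\le(1+\delta)|X|$. In this range $u-b\ge\rho|X|$, where $\rho=1+\delta/4$. Thus

$$2\delta^2\,\mathbb E\{|X|w(\rho|X|);\,|X|\ge u_0\}\le2b\,\mathbb E\{w(|Y|)\}.$$

The event $|X|<u_0$ contributes at most $u_0w(\rho u_0)$ to the left side of (4). So (4) holds with $C=\max(b/\delta^2,\rho u_0)$. $\blacksquare$

We can now prove the "only if" direction with no assumption on zeros.

**Theorem 3.** *If linear mappings are optimal, then $X$ and $Z$ have finite exponential moments of all orders, so $F_X$ and $F_Z$ are entire. Moreover, (1) holds for every $\omega$, where $F_Z^\gamma$ is continued analytically from the origin. For integer $\gamma$, this is the ordinary power.*

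*Proof.* For $n\ge1$ and $t\ge0$, put

$$w_t(s)=e^{t\min(s,n)},\qquad m(t)=\mathbb E\{w_t(|Y|)\},\qquad a(t)=\mathbb E\{|X|w_t(|X|)\}.$$

Note that $m\ge1$ and $w_t(s+s')\le w_t(s)w_t(s')$. Choose $r$ with $\mathbb P(|X|\le r)\ge\frac12$. On this event, which is independent of $Z$, we have $w_t(|Z|)\le e^{rt}w_t(|Y|)$. Hence $\mathbb E\{w_t(|Z|)\}\le2e^{rt}m(t)$. Also, (3) gives $k|Y|\le\mathbb E\{|X|\mid Y\}$. Therefore

$$k\,m'(t)\le\mathbb E\{|X|w_t(|Y|)\}\le a(t)\,\mathbb E\{w_t(|Z|)\}\le2e^{rt}a(t)\,m(t). \tag{5}$$

For $t\le1$, Lemma 2 gives $a(t)\le C(e^C+1)m(t)$. So $m'\le Km^2$ on $[0,1]$, with $K\ge1$ independent of $n$. Since $m(0)=1$, this yields $1/m(t)\ge1-Kt$. Letting $n\to\infty$, we get $\mathbb E\{e^{\tau|Y|}\}\le2$ for $\tau=1/(2K)$.

Now let $\tau>0$ be any number with $\mathbb E\{e^{\tau|Y|}\}<\infty$. Lemma 2 with $w(s)=e^{\tau s}$ bounds $a$ on $[0,\rho\tau]$, uniformly in $n$. By (5), $(\log m)'$ is bounded there uniformly in $n$, so $\mathbb E\{e^{\rho\tau|Y|}\}<\infty$. Iterating, $Y$ has all exponential moments. So does $X$, by (4), and so does $Z=Y-X$.

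Thus $F_X$ and $F_Z$ are entire. By Theorem 1, $F_X$ agrees with $F_Z^\gamma$ near the origin, so it is the analytic continuation of $F_Z^\gamma$. $\blacksquare$

## VI. Implications for Linearity of Optimal Mappings

### A. When Only the Gaussian Pair Remains

Write $M_U(t)=\mathbb E\{e^{tU}\}$. If linear mappings are optimal, Theorem 3 extends (2) to the complex plane. Integrating it along the imaginary axis, where both functions are positive, gives

$$M_X(t)=M_Z(t)^\gamma,\qquad M_Y(t)=M_X(t)^{1/k}\qquad(t\in\mathbb R). \tag{6}$$

We use two classical results, which are a standard route to Gaussian characterizations [4], [10].

- *Hadamard* [11, Ch. VIII]: an entire function $F$ without zeros that satisfies $\log|F(\omega)|\le K(1+|\omega|)^d$ for some $K,d$ is the exponential of a polynomial.
- *Marcinkiewicz* [12]: if the exponential of a polynomial is a characteristic function, then the polynomial has degree at most two.

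**Theorem 4.** *Suppose that $\gamma$ is irrational, or that $X$ or $Z$ is infinitely divisible. Then linear mappings are optimal if and only if $X$ and $Z$ are both Gaussian.*

*Proof.* Sufficiency is the classical result [1]. For Gaussian $X$ and $Z$, the rate-distortion function and the channel capacity give $\frac12\log(\sigma_X^2/D)\le\frac12\log(1+\gamma)$, that is, $D\ge D_L$.

Conversely, suppose that linear mappings are optimal. We first show that $F_X$ has no complex zeros. Comparing residues in $F_X'/F_X=\gamma F_Z'/F_Z$, we see that $F_X$ and $F_Z$ have the same zeros, with multiplicities in the ratio $\gamma$. For irrational $\gamma$, there can be none. If instead one of the variables is infinitely divisible, then for each $n$ it is a sum of $n$ independent, identically distributed terms, whose moment generating functions must also be finite. Its characteristic function is thus an $n$th power of an entire function for every $n$, and again there are no zeros.

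Next we bound the growth of $F_X$. Let $L(t)=\log\mathbb E\{e^{t|X|}\}$ for $t\ge0$. By (6), $\mathbb E\{e^{t|Y|}\}\le M_Y(t)+M_Y(-t)\le2e^{L(t)/k}$. Separating the event $|X|\le1$ and applying (4), we obtain

$$e^{L(\rho t)}\le e^{\rho t}+Ce^{Ct}+2Ce^{L(t)/k}.$$

Jensen's inequality gives $L(t)\ge t\,\mathbb E|X|$. Hence there is a constant $K$ with $L(\rho t)\le KL(t)$ for all $t\ge1$, and so the increasing function $L$ grows at most polynomially.

Since $\log|F_X(\omega)|\le L(|\omega|)$, the theorems of Hadamard and Marcinkiewicz show that $X$ is Gaussian. By (6), so is $Z$. $\blacksquare$

For example, with Laplace or gamma noise, linear mappings are not optimal for any source in our model at any power. The characterization by two power levels in [2, Theorem 8] remains true, and now has a short proof.

**Corollary 1.** *For fixed $X$ and $Z$, linear mappings are optimal at two distinct power limits if and only if $X$ and $Z$ are both Gaussian.*

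*Proof.* The Gaussian case was treated above. For the converse, undo the normalization in (6) to get $\log M_X(\alpha_it)=\gamma_i\log M_Z(t)$ for $i=1,2$, where $\alpha_1<\alpha_2$. The ratio $\gamma_i/\alpha_i^2$ does not depend on $i$. So $\ell(t)=t^{-2}\log M_X(t)$ satisfies $\ell(t)=\ell(t\alpha_1/\alpha_2)$ for $t\ne0$. Iterating gives $\ell(t)=\lim_{s\to0}\ell(s)=\sigma_X^2/2$. Hence $X$ is Gaussian, and so is $Z$. $\blacksquare$

### B. A Non-Gaussian Pair with Linear Optimal Mappings

The hypothesis of Theorem 4 cannot be dropped.

**Theorem 5.** *If $X$ and $Z$ are uniform on intervals centered at zero and $\gamma=1$, then linear mappings are optimal.*

*Proof.* After scaling, both intervals are $[-\frac12,\frac12]$, so $P_T=\frac1{12}$ and $D_L=\frac1{24}$. Let $(g,h)$ be feasible, and put

$$V=g(X)+Z,\qquad S_v=\{x\in[-\tfrac12,\tfrac12]:-\tfrac12\le v-g(x)<\tfrac12\}.$$

The density $f(v)$ of $V$ is the Lebesgue measure of $S_v$. Among sets of a given measure, the second moment about a point is smallest for the interval centered there. Hence

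$$D(g,h)=\int\!\!\int_{S_v}(x-h(v))^2\,dx\,dv\ge\frac1{12}\int f(v)^3\,dv. \tag{7}$$

For each $t$, the sets $S_{t+n}$, $n\in\mathbb Z$, partition $[-\frac12,\frac12]$. So the numbers $f(t+n)$ form a probability distribution on $\mathbb Z$, a property of uniform noise familiar from dithered quantization. Let $N_1,N_2,N_3$ be independent samples from it. If they are not all equal, at least two of their three pairwise differences are nonzero integers. Therefore

$$1-\sum_nf(t+n)^3\le\tfrac32\,\mathbb E\{(N_1-N_2)^2\}\le3\,\mathbb E\{(t+N_1)^2\}=3\sum_n(t+n)^2f(t+n).$$

Integrating over $t\in[0,1)$ gives $1-\int f^3\le3\,\mathbb E\{V^2\}\le\frac12$. By (7), $D(g,h)\ge\frac1{24}$. $\blacksquare$

## VII. Discussion and Future Work

We have shown that the matching condition is necessary for optimality of linear mappings, but not sufficient at any CSNR. When $F_Z$ has no real zeros, it characterizes person-by-person optimality. Results that rely only on necessity are unaffected. Results that infer global optimality from matching need a separate justification.

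We have not obtained a complete characterization. The remaining case is that of rational $\gamma$ with neither variable infinitely divisible. Theorem 2(2) and Theorem 5 show that both outcomes occur there, even for bounded, symmetric, identically distributed source and noise at $\gamma=1$. Determining which matched pairs admit optimal linear mappings in this case is left open.
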